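# Sharp Out-of-Distribution Coverage of Learned Wasserstein Balls without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that a Wasserstein ball, fitted to $M$ source distributions on a compact subset of $\mathbb R^d$ with $n$ observations each, contains a new distribution drawn from the same meta-distribution. Han's guarantee for meta-distribution support learning (MDSL) requires, in the worst case, enlarging the radius power by order $n^{-1/d}+M^{-1/d}$. We prove that order $n^{-1/2}$ suffices once $M$ exceeds $dn$ by logarithmic factors. The bound holds simultaneously for all centers and radii, uses no held-out sources, and assumes nothing about the meta-distribution. In this regime we determine the limiting worst-case noncoverage exactly. For exclusion level $\nu$, diameter $D$ and enlargement $zD^p/(2\sqrt n)$ with $z>0$, it equals $\min\{1,\nu/\Phi(z)\}$, where $\Phi$ is the normal distribution function. The linear relation between $M$ and $n$ has the best possible exponent: when $n\ge M^{1+\eta}$, an exact MDSL optimum can have vanishing coverage even after a much larger enlargement. Checking the radius on subsamples restores the guarantee for all sample sizes. The main tool is a statistic of $O(n\log n)$ draws from the center that lies, up to a small error, between the true and the empirical transport cost.

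## 1 Introduction

Distributionally robust optimization chooses a decision by solving

$$\min_{\mathbf x\in\mathcal X}\ \sup_{P\in\mathcal U}\ \mathbb E_{\xi\sim P}\{f(\mathbf x,\xi)\}. \tag{1.1}$$

The optimal value bounds the true expected cost of that decision whenever the target law belongs to $\mathcal U$. If the target has never been sampled, $\mathcal U$ must be learned from related sources. Li et al. (2026) model the sources and the target as independent draws from a meta-distribution $\Psi$. Within that model, Han's MDSL fits the center and radius of a Wasserstein ball that may exclude a fraction $\nu$ of the empirical sources. Since the same data determine both the center and the radius, the ball may overfit.

**Problem 1.** *Determine how much the MDSL ball must be enlarged, and how many sources are needed, for it to contain a fresh draw from $\Psi$ with probability close to $1-\nu$.*

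**Assumption 1** (Two-layer sampling). *The set $\Xi\subset\mathbb R^d$ is compact with diameter $D>0$, and $p\ge1$. The sources $P_1,\dots,P_M$ are i.i.d. from $\Psi\in\mathcal P(\mathcal P(\Xi))$. Given the sources, the datasets are independent, and the $i$-th consists of $n_i$ i.i.d. draws from $P_i$, with empirical measure $\widehat P_i$.*

### Related Work

Earlier guarantees differ in how they handle the dependence of the ball on the data.

**Bounding the complexity of the learned set.** Han's Theorem 13 states that, with high confidence, the ball enlarged by $\gamma$ in radius power has noncoverage at most

$$\nu+\frac{2a}{\gamma}+\sqrt{\frac{\log N_{\mathcal T}(a)+\log(1/\delta_M)}{2M}}+\frac{pD^{p-1}}{M\gamma}\sum_{i=1}^M b_i. \tag{1.2}$$

Here $N_{\mathcal T}(a)$ is the covering number at scale $a$ of the set of centers and radius powers, and $b_i$ is a high-probability bound on $\mathcal W_p(\widehat P_i,P_i)$. On a cube, $\log N_{\mathcal T}(a)\gtrsim a^{-d}$, and $b_i\gtrsim n_i^{-1/d}$ for a uniform source. Thus (1.2) calls for order $\gamma^{-d}$ sources, each with order $\gamma^{-d}$ observations. Li et al. (2026) treat balls of kernel embeddings. For general scenario programs, Lauer (2023) gives margin bounds, and Campi and Garatti (2021) give certificates based on the number of active or violated constraints. In MDSL that number can equal $M$.

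**Calibrating on held-out sources.** Zhang et al. (2026) freeze a center and calibrate a Wasserstein radius on separate sources. Using convexity and one-sided concentration, they obtain marginal coverage with a correction of order $n^{-1/2}$. This is the closest earlier rate, and it requires the center to be independent of the calibration data. Guo (2026) also uses split calibration, as do Zhang and Zhu (2026) for sets of a different shape. The loss of coverage in passing from noisy to noise-free targets is studied by Guille-Escuret and Ndiaye (2024). These results do not apply to the in-sample MDSL ball.

**Sampling the center.** Our proof uses the random sparsification argument of Schapire et al. (1998) and an identity of Xu (2026) between random assignment and Dirichlet-weighted transport. Our counterexample combines the idea of a minimizer that memorizes its sample (Feldman, 2016) with local decoding of Reed–Muller codes (see Yekhanin, 2012).

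### Contributions

1. **In-sample coverage with dimension-free exponents.** Theorem 5 replaces (1.2) by a bound that is uniform over all balls. For fixed excess noncoverage and $D=1$, it needs $O(\gamma^{-2})$ observations per source and, up to logarithms, $d\gamma^{-2}$ sources.

2. **The exact worst-case coverage.** Theorem 7 identifies the limit $\min\{1,\nu/\Phi(z)\}$. For $\nu<1$ and $M\gg dn\log^3n$, coverage $1-\nu-o(1)$ is guaranteed if and only if $\gamma\sqrt n/D^p\to\infty$.

3. **A threshold in the number of sources.** Theorem 8 shows that, when $n\ge M^{1+\eta}$, no polynomial rate with a dimension-free exponent holds for all MDSL optima. More data per source can therefore destroy the guarantee. Corollary 6 gives a remedy that keeps the MDSL center.

**Structure.** Section 2 recalls the model. Section 3 constructs the surrogate for the transport cost. Section 4 gives the coverage guarantees and the lower bounds, and Section 5 concludes. Longer proofs are in Appendix A.

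**Notation.** We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. The total mass of a nonnegative vector or measure is $|\cdot|$. Logarithms are natural. For $x\in\Xi^n$, the empirical measure of $x$ is $P_x$. We set $\varepsilon_K:=(\log K)/\sqrt K$.

## 2 Methodology

### 2.1 Wasserstein geometry and dual potentials

Let $c(\xi,\zeta):=\|\xi-\zeta\|^p/D^p\in[0,1]$, and let $W(P,Q):=\mathcal W_p^p(P,Q)/D^p$ be the optimal transport cost for $c$. For a fixed center $Q$, extend this cost to finite nonnegative measures by

$$F(\mu):=|\mu|\,W(\mu/|\mu|,Q),\qquad F(0):=0.$$

**Lemma 1** (Potentials). *For all $P,Q\in\mathcal P(\Xi)$ there is a continuous $\varphi=\varphi_{P,Q}:\Xi\to[-1,1]$ with $\max\varphi-\min\varphi\le1$ such that*

$$\int\varphi\,dP=W(P,Q),\qquad \int\varphi\,d\mu\le F(\mu)\quad\text{for all }\mu.$$

*Consequently $F$ is convex and subadditive, $|F(\mu+\mu')-F(\mu)|\le|\mu'|$, and moving an atom of mass $w$ changes $F$ by at most $w$.*

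*Proof.* Kantorovich duality (Villani, 2009, Theorem 5.10) gives an optimal dual pair $(\varphi_0,\psi)$ with $\varphi_0(\xi)=\inf_\zeta\{c(\xi,\zeta)-\psi(\zeta)\}$. This function is continuous and has oscillation at most one. Put $\varphi=\varphi_0+\int\psi\,dQ$. The displayed relations are strong and weak duality. Also $\varphi(\xi)\le W(\delta_\xi,Q)\le1$ and $\max\varphi\ge0$, so $|\varphi|\le1$. The remaining claims follow from $F(\mu)=\sup_P\int\varphi_{P,Q}\,d\mu$. $\square$

### 2.2 Meta-distribution support learning

For $\nu\in(0,1]$, an *exact optimum* $(\widehat Q,\widehat\rho)$ is any solution of

$$\min_{Q\in\mathcal P(\Xi),\ \rho\ge0}\ \rho+\frac1{M\nu}\sum_{i=1}^M\big(\mathcal W_p^p(\widehat P_i,Q)-\rho\big)_+. \tag{MDSL}$$

The *noncoverage* of the ball with center $Q$ and radius power $\rho$ is

$$V(Q,\rho):=\Psi\{P:\mathcal W_p^p(P,Q)>\rho\}.$$

The quantity bounded in (1.2) is $V(\widehat Q,\widehat\rho+\gamma)$.

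**Lemma 2** (Training exclusion; Han, Lemma 11). *Every exact optimum $(Q,\rho)$ satisfies*

$$\#\{i:\mathcal W_p^p(\widehat P_i,Q)>\rho\}\le\nu M. \tag{2.1}$$

*Proof.* Otherwise a small increase of $\rho$ would lower the objective. $\square$

## 3 Approximation strategies

### 3.1 Transport costs as expected assignment costs

Given points $x_1,\dots,x_J$, multiplicities $k\in\mathbb Z_+^J$ and a sequence $y$ in $\Xi$, let $A(k;y)$ be the least total $c$-cost of assigning $y_1,\dots,y_{|k|}$ to these points so that $x_j$ is used exactly $k_j$ times. For $w\in\mathbb R_+^J$, write $\mu_w:=\sum_jw_j\delta_{x_j}$.

**Lemma 3** (Assignment identity; Xu, 2026). *Let $Y_1,Y_2,\dots$ be i.i.d. from $Q$. Let the $w_j$ be independent Gamma variables with shapes $k_j$ and unit scale, where shape zero means $w_j=0$. Then*

$$\mathbb E\,A(k;Y)=\mathbb E\,F(\mu_w).$$

Xu states the identity with uniform Dirichlet weights, and repeating points gives this form. Appendix A.1 contains a short proof for completeness.

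### 3.2 A surrogate between the true and empirical costs

Replacing $Q$ by the empirical measure of $K$ draws would reduce the complexity of the class of centers. It would also add a bias whose decay slows as $d$ grows. We avoid this bias by asking for less than an approximation. Coverage only requires a statistic that lies below the empirical cost $W(\widehat P,Q)$ for every dataset, and above the true cost $W(P,Q)$ for a typical dataset, up to small errors.

**Lemma 4** (Sandwich lemma). *Let $n\ge1$ and $K\ge2$ be integers with $K\ge400\,n\log K$. There is a continuous function $T_n:\mathcal P(\Xi)\times\Xi^n\times\Xi^K\to\mathbb R$ such that the following hold for all $P,Q\in\mathcal P(\Xi)$, with $Y\sim Q^{\otimes K}$.*

*(a) For every $x\in\Xi^n$, with probability at least $1-1/K$,*

$$T_n(P,x,Y)\le W(P_x,Q)+4\varepsilon_K.$$

*(b) If $X\sim P^{\otimes n}$ is independent of $Y$, then with probability at least $1-2/K$,*

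$$T_n(P,X,Y)\ge\frac1n\sum_{j=1}^n\varphi_{P,Q}(X_j)-174\,\varepsilon_K.$$

The proof is in Appendix A.2. The function $T_n$ does not depend on $Q$, and it is used only in the analysis. Because (a) holds for every $x$, it remains valid when $Q$ has been fitted to $x$. The average in (b) has expectation exactly $W(P,Q)$.

## 4 Analysis of the methodology

### 4.1 Out-of-distribution generalization guarantees

The within-source error enters through a one-dimensional quantity. For $u\ge0$, define

$$\pi_n(u):=\inf\Pr\Big\{\frac1n\sum_{j=1}^nZ_j\ge\mathbb EZ_1-u\Big\},\qquad \bar\pi(u):=\frac1M\sum_{i=1}^M\pi_{n_i}(u),$$

where the infimum is over i.i.d. variables in $[0,1]$. Hoeffding's inequality gives $\pi_n(u)\ge1-e^{-2nu^2}$.

**Theorem 5** (Uniform coverage under two-layer sampling). *Let Assumption 1 hold and let $\delta\in(0,1)$. Fix an integer $K\ge2$ with $K\ge400(\max_in_i)\log K$, and set*

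$$\mathcal E:=\frac{dK\log(pK)+\log(K/\delta)}{M}.$$

*With probability at least $1-\delta$, simultaneously for all $\nu\in[0,1]$, all $u>0$, and all $Q\in\mathcal P(\Xi)$ and $\rho\ge0$ satisfying (2.1),*

$$V\big(Q,\ \rho+D^p(u+200\,\varepsilon_K)\big)\ \le\ \frac{\nu+\sqrt{2\nu\mathcal E}+3\mathcal E+4/K}{\bar\pi(u)}. \tag{4.1}$$

*In particular, (4.1) holds for every exact MDSL optimum.*

The proof is in Appendix A.3. Only (2.1) is required of the ball. The theorem therefore covers approximate and regularized centers, provided the radius satisfies (2.1), and it allows $\nu$ and $u$ to be chosen from the data. The numerical constants have not been optimized.

Uniformity over centers also lets us remove the upper limit on the $n_i$. Given a cap $n_0$, let $\widetilde P_i$ be the empirical measure of the first $\min\{n_i,n_0\}$ observations of source $i$. For an exact optimum computed from all the data, put

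$$\widetilde\rho:=\min\big\{\rho\ge\widehat\rho:\ \#\{i:\mathcal W_p^p(\widetilde P_i,\widehat Q)>\rho\}\le\nu M\big\}.$$

If $\max_in_i\le n_0$, then $\widetilde\rho=\widehat\rho$.

**Corollary 6** (Arbitrary sample sizes and robust decisions). *Let Assumption 1 hold with $M\ge2$, and fix $\epsilon,\delta\in(0,1)$. There are constants $c_0,C>0$, depending only on $(p,\epsilon,\delta)$, and a deterministic cap $n_0\ge c_0M/(d\log^2M)$ with the following property. For*

$$\gamma=CD^p\Bigg(\frac1{\sqrt{\min_in_i}}+\sqrt{\frac{d\log^3M}{M}}\Bigg),$$

*we have $V(\widehat Q,\widetilde\rho+\gamma)\le\nu+\epsilon$ with probability at least $1-\delta$. On this event, let $\mathcal U$ be the enlarged ball and let $f$ be continuous. With $\Psi$-probability at least $1-\nu-\epsilon$, the target's expected cost is at most the supremum in (1.1) for every $\mathbf x\in\mathcal X$.*

*Proof.* Take $K=\lfloor c_1M/(d\log M)\rfloor$ for a small constant $c_1$, and fix a large constant $K_0$. If $K<K_0$, take $n_0=1$. For large $C$ we then have $\gamma\ge D^p$, so the noncoverage is zero.

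Otherwise take $n_0=\lfloor K/(400\log K)\rfloor$ and apply Theorem 5 to the capped datasets and the pair $(\widehat Q,\widetilde\rho)$. For suitable $c_1$ and $K_0$, the numerator of (4.1) is at most $\nu+\epsilon/4$. Choose $u$ to be a large constant times $\min\{n_0,\min_in_i\}^{-1/2}$, so that $\bar\pi(u)\ge1-\epsilon/4$. The ratio is then at most $\nu+\epsilon$. Both $n_0^{-1/2}$ and $\varepsilon_K$ are $O(\sqrt{d\log^3M/M})$, so the enlargement in (4.1) is at most $\gamma$. The cost bound holds whenever the target lies in $\mathcal U$. $\square$

### 4.2 Sharpness of the guarantees

Write $\Phi$ for the standard normal distribution function. The next result shows that (4.1) is asymptotically exact.

**Theorem 7** (Exact worst-case noncoverage). *Fix $p\ge1$, $\nu\in(0,1]$ and $z>0$. Let $n_i=n\to\infty$, and allow $M,d,\Xi,\Psi$ to vary with $n$. Suppose that*

$$\frac{M}{dn\log^3n}\to\infty,\qquad\gamma=\frac{zD^p}{2\sqrt n}.$$

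*(a) For every $\epsilon>0$, with probability tending to one, every exact optimum satisfies*

$$V(\widehat Q,\widehat\rho+\gamma)\le\min\{1,\nu/\Phi(z)\}+\epsilon.$$

*(b) Let $\Xi$ consist of two points, and let $0<\beta<\min\{1,\nu/\Phi(z)\}$. There are meta-distributions for which, with probability tending to one, every exact optimum satisfies $V(\widehat Q,\widehat\rho+\gamma)\ge\beta$.*

The proof is in Appendix A.4. Noncoverage is monotone in $\gamma$. Hence, in this regime and for $\nu<1$, the condition $\gamma\sqrt n/D^p\to\infty$ is necessary and sufficient for a distribution-free guarantee of coverage $1-\nu-o(1)$.

As $z\downarrow0$, the worst-case noncoverage tends to $\min\{1,2\nu\}$. With no enlargement it equals one. To see this, let $\Psi$ be concentrated on the Bernoulli law with parameter $(nM)^{-2}$. With probability tending to one all observations are zero, and the learned ball is $\{\delta_0\}$.

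We finally show that a restriction on $n$ relative to $M$ is needed.

**Theorem 8** (Failure above the linear threshold). *Fix $p\ge1$ and $\eta>0$. There are a dimension $d$, a compact set $\Xi\subset\mathbb R^d$ and meta-distributions $\Psi_M$ on $\mathcal P(\Xi)$ with the following property. Suppose $\min_in_i\ge M^{1+\eta}$, or suppose the sources are known exactly. Then for every $\nu\in(0,1]$ there is a measurable choice of exact optimum such that*

$$V\big(\widehat Q,\ \widehat\rho+D^pM^{-\eta}\big)\to1\quad\text{in probability as }M\to\infty.$$

The proof is in Appendix A.5. Consider $n=\lceil M^\alpha\rceil$ with $\alpha>0$, and guarantees that hold for every measurable choice of optimum, as (1.2) does. If $\alpha<1$, the critical enlargement is $n^{-1/2}$ in every fixed dimension. If $\alpha>1$, no enlargement $M^{-\eta}$ with $\eta>0$ is valid in all dimensions.

## 5 Concluding remarks

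When $M\gg dn\log^3n$, the MDSL ball needs no held-out sources, and its worst-case noncoverage in any dimension is already attained on a two-point space. When the sources are sampled polynomially more often than they are numerous, an optimal center can memorize them. Checking the radius on subsamples prevents the resulting loss of coverage.

Two questions remain open. We do not know whether the factor $d\log^3n$ can be reduced. The example in Theorem 8 also has several optima, so it does not rule out better guarantees for a particular tie-breaking rule.

## Appendix A Proofs

In A.1–A.4 we rescale so that $D=1$. We use McDiarmid's (1989) inequality in the following form. If changing the $j$-th of several independent inputs changes a function by at most $\Delta_j$, then each one-sided deviation of size $u$ from its mean has probability at most $\exp(-2u^2/\sum_j\Delta_j^2)$.

### A.1 Proof of Lemma 3

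The case $k=0$ is trivial. Otherwise discard the points with $k_j=0$ and put $L=|k|$. We first show that, for $y\in\Xi^{L+1}$,

$$\sum_jk_j\,A(k+e_j;y)=\sum_{l=1}^{L+1}A(k;y_{-l}), \tag{A.1}$$

where $e_j$ is a coordinate vector and $y_{-l}$ omits $y_l$. The argument uses the transportation problem behind the tropical Cramer rule (Richter-Gebert et al., 2005).

Form $L$ rows by repeating each $x_j$ exactly $k_j$ times, and form $L+1$ columns from $y$. Give each row supply $L+1$ and each column demand $L$. Let $(\alpha,\beta)$ be an optimal dual solution, and put $S=\sum_i\alpha_i+\sum_l\beta_l$. An optimal plan uses only edges whose dual constraints are tight. Any $s\ge1$ rows ship more than $sL$ units, so they have at least $s+1$ tight neighbors.

By Hall's theorem, a tight perfect matching exists after deleting any column $l$, and also after duplicating any row $i$. These matchings are optimal by weak duality, and their costs are $S-\beta_l$ and $S+\alpha_i$. Both sides of (A.1) therefore equal $LS+\sum_i\alpha_i$.

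Put $a(k)=\mathbb EA(k;Y)/|k|$. Taking expectations in (A.1) gives

$$a(k)=\sum_j\frac{k_j}{|k|}\,a(k+e_j).$$

Thus $a(k^{(t)})$ is a bounded martingale along the Pólya urn $k^{(t)}$ started at $k$. The urn proportions converge almost surely to a Dirichlet$(k)$ vector $v$.

By integrality of the transportation polytope, $a(k)$ is the expected transport cost between $\mu_{k/|k|}$ and an empirical measure of $|k|$ draws from $Q$. These empirical measures converge to $Q$, and $W$ is uniformly continuous on the compact space $\mathcal P(\Xi)^2$. Hence $a(k^{(t)})\to W(\mu_v,Q)$, and $a(k)=\mathbb EW(\mu_v,Q)$. Finally, $w/|w|$ is Dirichlet$(k)$ and independent of $|w|$, whose mean is $|k|$. $\square$

### A.2 Proof of Lemma 4

*Step 1: construction.* Put $\ell=\log K$, which exceeds $5$ by hypothesis, and set

$$r=\lfloor K/(2n)\rfloor,\qquad s=\lceil6\sqrt{r\ell}\,\rceil,\qquad\tau=r-s,\qquad m=2ns.$$

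The hypothesis gives $r\ge196\ell$ and $rn\ge0.49K$. It follows that

$$84\ell\le s\le7\sqrt{r\ell}\le r/2,\qquad\tau\ge r/2,\qquad rn+m\le K.$$

Extend $x_1,\dots,x_n$ by auxiliary points $x_{n+1},\dots,x_{n+m}$ drawn i.i.d. from $P$. Independently of the points, define the following variables, independently across $j$.

- For $j\le n$, take a unit-rate Poisson process $N_j$ with $r$-th arrival time $\Gamma_j$. Put $k_j=(r-N_j(\tau))_+$ and $w_j=(\Gamma_j-\tau)_+$.
- For $n<j\le n+m$, put $k_j=1$ and let $w_j=\Gamma_j$ be standard exponential.

Let $k^+$ have its first $n$ entries equal to $r$ and its last $m$ entries equal to $1$. Define

$$T_n(P,x,y):=\frac1{\tau n}\,\mathbb E\big[A(k^+;y)-A(k;y)\big],$$

where the expectation is over $k$ and the auxiliary points. This function is continuous and does not involve $Q$.

The $\Gamma_j$ are independent Gamma variables with shapes $k_j^+$. By the Markov property of the Poisson process, given $k$ the $w_j$ are independent Gamma variables with shapes $k_j$. Lemma 3 gives

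$$g(x):=\mathbb E_YT_n(P,x,Y)=\frac1{\tau n}\,\mathbb E\big[F(\mu_\Gamma)-F(\mu_w)\big]. \tag{A.2}$$

Changing one coordinate of $y$ changes $T_n$ by at most $2/(\tau n)\le9/K$. For each $x$, McDiarmid's inequality therefore yields

$$\Pr_Y\{\pm(T_n-g(x))>3\varepsilon_K\}\le e^{-18\ell^2/81}\le1/K \tag{A.3}$$

for either choice of sign.

*Step 2: typical weights.* Let $\Omega$ be the event that

$$|\Gamma_j-r|\le s/2\ \ (j\le n),\qquad w_j\le s/2\ \ (j>n),\qquad ns\le\sum_{j>n}w_j\le3ns.$$

A Gamma variable $G$ with shape $a$ satisfies the Chernoff bound $\Pr\{|G-a|>ta\}\le2e^{-at^2/4}$ for $0<t\le1$. Hence

$$\Pr(\Omega^c)\le2ne^{-s^2/(16r)}+me^{-s/2}+2e^{-m/16}\le2nK^{-2}+K^{-41}+2K^{-10}\le1/K.$$

Let $g_\Omega$ be the right side of (A.2) with the expectation conditioned on $\Omega$. Lemma 1 gives $|F(\mu_\Gamma)-F(\mu_w)|\le\tau n$ for all weights, so

$$|g-g_\Omega|\le2/K\le\varepsilon_K. \tag{A.4}$$

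On $\Omega$ we have $w_j\in[s/2,3s/2]$ for $j\le n$. The first $n$ entries of $w$ are therefore at least as large as all the others, and

$$\Gamma=w+\tau\mathbf 1_{[n]},\qquad\max_jw_j\le\frac{3s}2\le\frac{|w|}n\le\frac{9s}2, \tag{A.5}$$

where $\mathbf 1_{[n]}$ is the indicator vector of the first $n$ coordinates.

*Step 3: the upper bound.* On $\Omega$, subadditivity gives $F(\mu_\Gamma)\le F(\mu_w)+\tau nW(P_x,Q)$. Thus $g_\Omega(x)\le W(P_x,Q)$. Together with (A.3) and (A.4), this proves (a).

*Step 4: separating the linear term.* Write $\varphi=\varphi_{P,Q}$ and $H(\mu)=F(\mu)-\int\varphi\,d\mu$. By Lemma 1, $H$ is nonnegative, convex and positively homogeneous. Moving an atom changes $H$ by at most twice the mass of that atom. Put $\lambda=|w|/|\Gamma|\le1$. Since $H\ge0$,

$$g_\Omega(x)\ge\frac1n\sum_{j=1}^n\varphi(x_j)+Z(x),\qquad Z(x):=\frac1{\tau n}\,\mathbb E\big[\lambda H(\mu_\Gamma)-H(\mu_w)\,\big|\,\Omega\big]. \tag{A.6}$$

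We show that $Z(X)$ has nonnegative mean and small fluctuations.

*Step 5: the mean of $Z$.* Fix weights in $\Omega$, and put $v=w/|w|$ and $v'=\Gamma/|\Gamma|$. Then

$$v'=\lambda v+(1-\lambda)\mathbf 1_{[n]}/n.$$

A single permutation puts $v$, $v'$ and $\mathbf 1_{[n]}$ in nonincreasing order. By (A.5), the sum of the $i$ largest entries of $v$ is at most $\min\{i/n,1\}$, which is the corresponding sum for $\mathbf 1_{[n]}/n$. Hence $v'$ majorizes $v$. By the Hardy–Littlewood–Pólya and Birkhoff theorems, $v$ is a convex combination of permutations of $v'$ (Marshall et al., 2011, Chapter 2).

When $x=X\sim P^{\otimes n}$, all $n+m$ points are i.i.d. The expectation of $H(\mu_v)$ over these points is then a convex, permutation-invariant function of $v$. Therefore $\mathbb EH(\mu_v)\le\mathbb EH(\mu_{v'})$. Multiplying by $|w|$ gives $\mathbb EH(\mu_w)\le\lambda\,\mathbb EH(\mu_\Gamma)$. Averaging over the weights yields $\mathbb EZ(X)\ge0$.

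*Step 6: the fluctuations of $Z$.* For $j\le n$, (A.5) gives

$$\lambda\Gamma_j=\frac{|w|(w_j+\tau)}{|w|+n\tau}\le\frac{|w|}n\le\frac{9s}2.$$

Changing $x_j$ thus changes $Z$ by at most $2(9s/2+3s/2)/(\tau n)=12s/(\tau n)$. By McDiarmid's inequality, with probability at least $1-1/K$,

$$Z(X)\ge-\frac{12s}\tau\sqrt{\frac\ell{2n}}\ge-\frac{168\,\ell}{\sqrt{2rn}}\ge-170\,\varepsilon_K.$$

Combining this with (A.3), (A.4) and (A.6) proves (b). $\square$

### A.3 Proof of Theorem 5

*A finite family of tests.* Let $\mathcal N\subset\Xi$ be a net of radius $1/(p\sqrt K)$. By volume comparison it can be chosen with at most $(1+2p\sqrt K)^d\le(pK)^d$ points. Let $X^i$ denote the $i$-th dataset. For $y\in\mathcal N^K$ and $t\in\{1/K,2/K,\dots,1\}$, put

$$\widehat q(y,t)=\frac1M\sum_{i=1}^M\mathbf 1\{T_{n_i}(P_i,X^i,y)>t\},\qquad q(y,t)=\mathbb E\,\widehat q(y,t).$$

The summands are independent. The lower-tail Chernoff bound gives $\Pr\{\widehat q<q-\sqrt{2q\mathcal E}\}\le e^{-M\mathcal E}$. There are at most $K(pK)^{dK}$ pairs $(y,t)$. Taking a union bound and solving for $q$, we obtain, with probability at least $1-\delta$,

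$$q(y,t)\le\widehat q(y,t)+\sqrt{2\widehat q(y,t)\mathcal E}+2\mathcal E\quad\text{for all }(y,t). \tag{A.7}$$

Fix training data for which (A.7) holds, and fix any $\nu,u,Q,\rho$ as in the theorem. Write $\varepsilon=\varepsilon_K$ and $V=V(Q,\rho+u+200\varepsilon)$. We may assume $\rho+u+200\varepsilon<1$, since otherwise $V=0$.

Let $Q'$ be the image of $Q$ under a measurable nearest-point map to $\mathcal N$. The cost $c$ is $p$-Lipschitz in each argument, so $|W(P,Q')-W(P,Q)|\le K^{-1/2}\le\varepsilon$ for every $P$. Choose a grid point $t\in[\rho+5\varepsilon,\rho+6\varepsilon]$, and draw $Y\sim Q'^{\otimes K}$.

*The training sources.* If $W(\widehat P_i,Q)\le\rho$, then Lemma 4(a), applied to $Q'$ and the fixed dataset $X^i$, gives $\Pr_Y\{T_{n_i}(P_i,X^i,Y)>t\}\le1/K$. By (2.1),

$$\mathbb E_Y\widehat q(Y,t)\le\nu+1/K. \tag{A.8}$$

*A fresh source.* The function $q$ is deterministic. Hence $\mathbb E_Yq(Y,t)$ is the average over $i$ of $\Pr\{T_{n_i}(P,X,Y)>t\}$, where $P\sim\Psi$ and $X\sim P^{\otimes n_i}$ are drawn afresh, independently of $Y$.

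Fix $P$ with $W(P,Q)>\rho+u+200\varepsilon$. The potential $\varphi_{P,Q'}$ has oscillation at most one. Its sample mean is therefore at least $W(P,Q')-u>\rho+199\varepsilon$ with probability at least $\pi_{n_i}(u)$. By Lemma 4(b), with probability at least $\pi_{n_i}(u)-2/K$,

$$T_{n_i}(P,X,Y)>\rho+25\varepsilon>t.$$

Integrating over such $P$ and averaging over $i$ gives

$$\mathbb E_Yq(Y,t)\ge V\bar\pi(u)-2/K. \tag{A.9}$$

*Conclusion.* The right side of (A.7) is concave and increasing in $\widehat q$. Average it over $Y$, and apply Jensen's inequality, (A.8) and (A.9):

$$V\bar\pi(u)\le\nu+\frac3K+\sqrt{2(\nu+1/K)\mathcal E}+2\mathcal E.$$

Since $\sqrt{2\mathcal E/K}\le\mathcal E+1/(2K)$, this implies (4.1). $\square$

### A.4 Proof of Theorem 7

*Part (a).* We first check that, for each $z'>0$,

$$\liminf_{n\to\infty}\pi_n\big(z'/(2\sqrt n)\big)\ge\Phi(z'). \tag{A.10}$$

Let $Z_1\in[0,1]$ have standard deviation $\sigma\le1/2$. If $\sigma\le n^{-1/6}$, Chebyshev's inequality shows that the probability defining $\pi_n$ is at least $1-4n^{-1/3}/z'^2$. Otherwise we use $\mathbb E|Z_1-\mathbb EZ_1|^3\le\sigma^2$. The Berry–Esseen theorem then bounds that probability below by

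$$\Phi\big(z'/(2\sigma)\big)-\frac{C}{\sigma\sqrt n}\ge\Phi(z')-Cn^{-1/3},$$

with an absolute constant $C$. This proves (A.10).

Now set

$$\omega=\min\Big\{\log n,\ \sqrt{M/(dn\log^3n)}\Big\},\qquad K=\lceil\omega n\log^2n\rceil,\qquad\delta=1/M.$$

Then $\omega\to\infty$ and $\log K\sim\log n$. The hypothesis of Theorem 5 holds eventually, and $\mathcal E\to0$ and $\sqrt n\,\varepsilon_K\to0$. Fix $z'\in(0,z)$ and apply (4.1) with $u=z'/(2\sqrt n)$. Eventually $u+200\varepsilon_K\le\gamma$, so the noncoverage is at most $\nu/\Phi(z')+o(1)$. Taking $z'$ close to $z$ proves (a).

*Part (b).* Identify $\Xi$ with $\{0,1\}$, and identify a distribution with its mass $\theta$ at $1$. Then $W(\theta,\theta')=|\theta-\theta'|$. Put $s=n^{-1/4}$ and $v=s-\gamma$. For large $n$, let $\Psi$ give mass $1-\beta$ to $1/2$ and mass $\beta/2$ to each of $1/2\pm s$.

Let $\widehat\theta_i$ be the sample frequencies. Since $v\sqrt n\to\infty$, the central limit theorem gives

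$$\Pr\{\widehat\theta_i\ge1/2+v\}\to\beta\,\Phi(z)/2<\nu/2.$$

With probability tending to one, fewer than $M\nu/2$ frequencies are at least $1/2+v$. By symmetry, the same holds for the frequencies that are at most $1/2-v$. We work on these two events.

An exact optimum remains optimal if the center may range over $\mathbb R$, because projecting a center onto $[0,1]$ increases none of the distances. Write $L=\widehat Q-\widehat\rho$ and $U=\widehat Q+\widehat\rho$. Then $(L,U)$ minimizes

$$\frac{U-L}2+\frac1{M\nu}\sum_i\big[(\widehat\theta_i-U)_++(L-\widehat\theta_i)_+\big]\quad\text{over }L\le U.$$

Suppose $U\ge1/2+v$. If $L<U$, a small decrease of $U$ lowers the objective, since fewer than $M\nu/2$ frequencies are at least $U$. If $L=U$, a small common decrease lowers it, since fewer than half of the frequencies are at least $U$. Both cases contradict optimality. Hence $U<1/2+v$, and symmetrically $L>1/2-v$. The enlarged interval $[L-\gamma,U+\gamma]$ misses both points $1/2\pm s$, whose total mass is $\beta$. $\square$

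### A.5 Proof of Theorem 8

Fix an integer $b\ge2$ with $3/(b-1)<\eta$. Let $q$ be the least power of two with $q^{b-1}\ge M$, so that $q\le2M^{1/(b-1)}$. Throughout, $M$ is large.

*The code.* Choose $B\subset\mathbb F_q$ with $\#B=\lfloor(q-1)/b\rfloor$, and put $I=B^b$. Then $M/\#I\to0$. Every map $I\to\mathbb F_2$ extends to a map $\chi:\mathbb F_q^b\to\mathbb F_2$ whose sum over each affine line is zero.

Indeed, interpolate the map by a polynomial of degree less than $\#B$ in each variable. Its total degree is at most $q-2$. Its sum over a line vanishes, because $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$. Now compose it with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that fixes $1$.

*The observation space.* Call the elements of $\mathbb F_q^b\times\mathbb F_2\times\mathbb F_2$ *labels*, and put $h=5b+5$. There are unit vectors $u_v\in\mathbb R^h$, one per label $v$, each at distance at least $1/q$ from the span of any four others. For independent uniform unit vectors, each such condition fails with probability $O(q^{-(h-4)})$. There are $O(q^{5b})$ conditions, so all of them hold with positive probability.

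Let $\Xi\subset\mathbb R^{h\times h}\times\mathbb R^{10}\times\mathbb R$ consist of the origin and all the points

$$\zeta_u=(uu^\top,0,1),\qquad\xi_{\Pi,t}=\big(\Pi,\ \sqrt{25-\operatorname{tr}\Pi}\;e_t,\ 0\big).$$

Here $u$ is a unit vector, $\Pi$ is an orthogonal projector of rank at most four, and $t\in[10]$ is a *tag*. This set is compact and does not depend on $M$. Direct computation gives

$$\|\xi_{\Pi,t}\|^2=25,\qquad\|\xi_{\Pi,t}-\zeta_u\|^2=25+2\operatorname{dist}(u,\operatorname{ran}\Pi)^2,\qquad\|\xi_{\Pi,t}-\xi_{\Pi',t'}\|^2\ge42\ \ (t\ne t'). \tag{A.11}$$

*The sources.* Assign tags to the elements of $I$ as evenly as possible, and fix $a\in I$. For each line through $a$, list its other points as $x_1,\dots,x_{q-1}$, and create nodes $(j,\sigma)$ for $0\le j\le q-1$ and $\sigma\in\mathbb F_2$. Regard the label $(x_j,\sigma,\kappa)$ as an edge from $(j-1,\sigma)$ to $(j,\sigma+\kappa)$. Delete the nodes $(0,0)$ and $(q-1,1)$, keeping all labels. Having done this for every line through $a$, add a single extra node incident to the four labels $(a,\sigma,\kappa)$.

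Each node is incident to at most four labels. Place it at $\xi_{\Pi,t}$, where $t$ is the tag of $a$ and $\Pi$ projects onto the span of the vectors of its incident labels. Give the extra node mass $1/q^b$ and every other node mass $1/(2q^b)$. There are $(q^b-1)/(q-1)$ lines, each with $2q-2$ nodes, so this defines a probability measure $P^a$. Its support determines $a$ through the extra node. Let $\Psi_M$ be uniform on $\{P^a:a\in I\}$, and write $P_i=P^{a_i}$.

Put $\theta=1/(4q)$. With probability tending to one, both of the following hold:

1. No tag is used by more than $M/5$ sources.
2. $\widehat P_i\ge(1-\theta)P_i$ as measures, for every $i$.

The first follows from the law of large numbers. By the Chernoff bound, the second fails with probability at most $2Mq^b\exp(-\min_in_i/(64q^{b+2}))$. This tends to zero because $q^{b+2}=O(M^{1+3/(b-1)})$. For known sources the second property is automatic. We work on these two events, on which the data determine all the $a_i$. Elsewhere, use any measurable optimum.

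*The center.* Choose $\chi$ as above, equal to $0$ on $\{a_1,\dots,a_M\}$ and to $1$ on the rest of $I$. Call the $2q^b$ labels $(x,\sigma,\chi(x))$ *active*. Let $Q_\chi$ be uniform on the corresponding points $\zeta_{u_v}$, and put

$$\widehat Q=(1-\theta)Q_\chi+\theta\delta_0,\qquad\widehat\rho=5^p.$$

On a line through $a$, before the two deletions, the active labels form two disjoint paths that cover all the nodes. Since $\sum_j\chi(x_j)=\chi(a)$, these paths run from $(0,\sigma)$ to $(q-1,\sigma+\chi(a))$.

*Optimality.* If $\chi(a)=0$, each path has lost exactly one endpoint. Its remaining nodes can therefore be matched bijectively to its edges, each node to an incident edge. Send the extra node to the two active labels at $a$. By (A.11), this transports $P^a$ to $Q_\chi$ with every distance equal to $5$.

For a training source, transport $(1-\theta)P_i$ in this way and send the remainder of $\widehat P_i$ to the origin. This shows $\mathcal W_p^p(\widehat P_i,\widehat Q)\le5^p$, so $(\widehat Q,\widehat\rho)$ has objective value $5^p$.

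Conversely, every $\zeta\in\Xi$ satisfies

$$\frac1M\sum_i\operatorname{dist}(\zeta,\operatorname{supp}\widehat P_i)^p\ge5^p.$$

For the origin and the points $\zeta_u$, this follows directly from (A.11). For a tagged point, the left side is at least $\tfrac45\,42^{p/2}\ge5^p$. Hence every center has average transport cost at least $5^p$. Since $\nu\le1$, the MDSL objective is at least this average. Thus $(\widehat Q,\widehat\rho)$ is an exact optimum.

*Noncoverage.* Suppose $\chi(a)=1$. On each line through $a$, the path from $(0,1)$ to $(q-1,0)$ keeps all its $q$ nodes and has only $q-1$ edges. The only points of $\operatorname{supp}\widehat Q$ at distance $5$ from any of these nodes are the points of those edges and the origin. All other points of $\operatorname{supp}\widehat Q$ are at distance at least $(25+2q^{-2})^{1/2}$ from them.

There are at least $q^{b-1}$ lines through $a$. Every coupling of $P^a$ and $\widehat Q$ therefore moves mass at least $1/(2q)-\theta=1/(4q)$ over at least the larger distance, and moves all mass over distance at least $5$. Consequently

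$$\mathcal W_p^p(P^a,\widehat Q)-\widehat\rho\ \ge\ \frac{(25+2q^{-2})^{p/2}-5^p}{4q}\ \ge\ c_pq^{-3}$$

for a constant $c_p>0$. For large $M$ this exceeds $D^pM^{-\eta}$, because $q^{-3}\ge M^{-3/(b-1)}/8$. The enlarged ball thus contains $P^a$ only if $a\in\{a_1,\dots,a_M\}$. Its coverage is at most $M/\#I$, which tends to zero. $\square$
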